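# Convergence of EM-Type MM Algorithms to Non-Isolated Minimizers of Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Majorize-Minimize (MM) algorithms whose tangent majorants have the logarithmic boundary singularity of the Expectation Maximization (EM) algorithm. The cost is the sum of a smooth convex function and a continuous convex function, with a compact initial level set. The feasible set is any closed convex subset of the non-negative orthant.

We prove that the iterates produced by a single majorant generator, from a positive initial point, converge to a minimizer under two structural conditions. The regular part of the majorant must have a Hölder continuous Hessian. The variation of the positive weights on its logarithmic terms must be controlled by the Bregman divergence of the smooth part of the cost, as it is in emission tomography. We assume no uniqueness of the minimizer, no Łojasiewicz inequality, and no Bregman structure in the majorants. The result covers De Pierro's algorithm for convex penalties with Hölder continuous Hessians.

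We also show that the condition on the weights cannot be replaced by continuity. For a convex $C^\infty$ cost in five variables, continuous weights arbitrarily close to 1 can produce a whole segment of limit points.

## 1 Introduction

This paper concerns MM algorithms for problems of the form

$$\text{min. } \Phi(\theta)=f(\theta)+\rho(\theta)\quad\text{s.t.}\quad\theta\in\Theta. \tag{1.1}$$

The feasible set $\Theta\subset\mathbb R^p_+$ is closed and convex, $f$ is smooth and convex, and $\rho$ is continuous and convex. Given an iterate $\theta^i$, an MM algorithm minimizes a *tangent majorant* $\phi(\cdot;\theta^i)$, which lies above $\Phi$ and touches it at $\theta^i$.

Jacobson and Fessler [14] developed a general convergence theory for such algorithms when stationary points are isolated. They identified two related gaps in it. Firstly, certain EM algorithms [6, 16] converge even when the minimizers form a continuum, and [14, Section 7] asks whether this can be proved in general. Secondly, EM majorants are singular where a coordinate vanishes, so that even the stationarity of limit points has required case-by-case analysis [14, Note A.4]. They suggested upper and lower curvature bounds as an approach to the first question. An absolute upper bound, however, excludes EM as soon as one coordinate tends to zero.

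Three approaches to these questions are available. The first assumes strict convexity, as in the analyses of penalized EM algorithms in [11, 12].

The second finds a distance to the solution set that decreases along the iterates. This underlies the proof of Csiszár and Tusnády [8] and the theory of Bregman and entropy-like proximal methods [3, 4, 13]. In those methods, the curvature of the majorant at its expansion point comes from the Hessian of one fixed function. Variable metric extensions impose summability conditions on the changes of metric [7]. The curvature of De Pierro's majorant [10] is generally not a Hessian (see Remark 6.2), and summability is not known in advance.

The third approach assumes a Kurdyka–Łojasiewicz inequality [2], and has recently been applied to MM for Poisson imaging [1]. It allows non-convex costs, but smooth convex functions need not satisfy the inequality [5].

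We prove two theorems.

- **Convergence (Theorem 4.3).** Suppose that the majorant is a weighted sum of logarithmic terms, plus a convex regular part, plus $\rho$. Under the regularity conditions of Section 3.2, the iterates converge to a minimizer if the regular part has a Hölder continuous Hessian and the weights satisfy condition (C2). The latter is automatic for the Poisson likelihood.
- **Non-convergence (Theorem 5.3).** If (C2) is weakened to continuity, convergence can fail in $\mathbb R^5$. This happens even when the curvature is within a factor $1\pm\varepsilon$ of that of a convergent algorithm. Thus curvature bounds relative to the EM curvature do not suffice.

The convergence theorem concerns convex costs and a single majorant generator. Block alternation is not treated.

The proof adapts the length estimate of Manselli and Pucci [15] for steepest descent curves, in the relaxed form of Daniilidis, Deville and Durand-Cartagena [9]. That estimate needs a nearly Euclidean geometry, which the singularity destroys. We therefore color the iterates with very few colors, so that the geometry is nearly Euclidean within each color. Young's inequality [17] controls the errors due to the varying curvature. The construction of a counterexample from nested convex sets follows an idea used by Bolte and Pauwels [5]. Their Bregman example has a specially built kernel, whereas ours keeps the EM kernel.

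Section 2 describes the algorithms, and Section 3 gives the assumptions and basic estimates. Sections 4 and 5 prove the two theorems. Section 6 gives the application to emission tomography.

## 2 Mathematical Description of EM-Type MM Algorithms

Let $\Omega\supset\Theta$ be a convex, relatively open subset of $\mathbb R^p_+$. The function $f:\Omega\to(-\infty,\infty]$ is convex, and $\rho:\Theta\to\mathbb R$ is convex and continuous. For $s,t\ge0$, put

$$\kappa(s,t)=s\log(s/t)-s+t,$$

with $\kappa(0,t)=t$ and $\kappa(s,0)=\infty$ for $s>0$.

**Definition 2.1** A majorant generator is of *EM type* if

$$\phi(\theta;\bar\theta)=\sum_{j=1}^p a_j(\bar\theta)\,\kappa(\bar\theta_j,\theta_j)+\psi(\theta;\bar\theta)+\rho(\theta). \tag{2.1}$$

The *weights* $a_j(\bar\theta)$ are positive. The *regular part* $\psi(\cdot;\bar\theta)$ is convex and twice continuously differentiable on $\Omega$, and has the same value and gradient as $f$ at $\bar\theta$. Finally,

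$$f(\theta)\le\sum_j a_j(\bar\theta)\kappa(\bar\theta_j,\theta_j)+\psi(\theta;\bar\theta)\qquad\forall\theta\in\Omega. \tag{2.2}$$

Fix $\theta^0\in\Theta$ with positive coordinates and finite cost. Expansion points $\bar\theta$ are needed only in the level set

$$\mathcal K=\{\theta\in\Theta:\Phi(\theta)\le\Phi(\theta^0)\}.$$

The *MM sequence* is

$$\theta^{i+1}=\operatorname*{argmin}_{\theta\in\Theta}\phi(\theta;\theta^i). \tag{2.3}$$

If $\mathcal K$ is compact, this minimizer exists and lies in $\mathcal K$. The logarithmic terms make it unique and keep its coordinates positive. The costs $\Phi(\theta^i)$ are non-increasing.

## 3 Mathematical Preliminaries and Assumptions

### 3.1 General Mathematical Background

The Bregman divergence of a differentiable convex function $g$ is

$$D_g(z,\theta)=g(z)-g(\theta)-\langle\nabla g(\theta),z-\theta\rangle .$$

We also use

$$\mathrm{KL}(z,\theta)=\sum_j\kappa(z_j,\theta_j),\qquad d(z,\theta)=\|\sqrt z-\sqrt\theta\|,$$

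where the roots are taken componentwise. One has $d^2\le\mathrm{KL}$, and $\|z-\theta\|\le Cd(z,\theta)$ on bounded sets.

For $\nu\ge1$, the *$\nu$-variation* of a sequence of vectors $X$ is

$$\operatorname{var}_\nu(X)=\sup_{i_0<\dots<i_n}\Big(\sum_k\|X_{i_{k+1}}-X_{i_k}\|^\nu\Big)^{1/\nu}.$$

It is a seminorm, and it is subadditive under concatenation. Young's inequality [17] states that, if $1/\nu+1/\nu'>1$, then sequences indexed by $t,\dots,s$ satisfy

$$\Big|\sum_{i=t}^{s-1}\langle F_i,X_{i+1}-X_i\rangle\Big|\le C\big(\|F_t\|+\operatorname{var}_{\nu'}(F)\big)\operatorname{var}_\nu(X). \tag{3.1}$$

Here $C$ depends only on the exponents and the dimension.

The next lemma is a discrete form of the argument in [9, 15]. Throughout, $\eta=1/(2p+2)$.

**Lemma 3.1 (Sequences with almost no obtuse angles)** *Suppose that $x_1,\dots,x_n$ lie in a Euclidean space of dimension at most $p$, and that*

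$$\langle x_k-x_i,\,x_l-x_i\rangle\ge-\eta\|x_k-x_i\|\,\|x_l-x_i\|\qquad(i<k<l).$$

*Then $\sum_{i<n}\min_{l>i}\|x_l-x_i\|\le C_p\operatorname{diam}\{x_1,\dots,x_n\}$.*

*Proof.* For a unit vector $\zeta$, put $m_i(\zeta)=\min_{l\ge i}\langle\zeta,x_l\rangle$. This is non-decreasing in $i$, and its total increase is at most the diameter.

Fix $i$ with $\lambda_i=\min_{l>i}\|x_l-x_i\|>0$, and consider the unit vectors pointing from $x_i$ to the later points. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(p+1)-\eta=\eta$. Hence some unit vector $\xi$ has inner product at least $\sqrt\eta$ with all of them. Whenever $\|\zeta-\xi\|\le\sqrt\eta/2$, it follows that

$$m_{i+1}(\zeta)-m_i(\zeta)\ge\sqrt\eta\,\lambda_i/2.$$

Average over the unit sphere and sum over $i$. □

### 3.2 Assumptions on MM Algorithms

We impose three regularity conditions.

**(R1)** The set $\mathcal K$ is compact.

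**(R2)** For some $r_0>0$, the set $\mathcal N=\{\theta\in\mathbb R^p_+:\operatorname{dist}(\theta,\mathcal K)\le r_0\}$ lies in $\Omega$, and $f$ is finite with a Lipschitz gradient on $\mathcal N$.

**(R3)** The weights are bounded above and away from zero on $\mathcal K$.

The structural conditions are as follows. As in [14], $\nabla^{10}$ and $\nabla^{20}$ denote the gradient and Hessian in the first argument.

**(C1)** The Hessian $\nabla^{20}\psi$ is Hölder continuous on $\mathcal N\times\mathcal K$, with some exponent $\alpha>0$.

**(C2)** There is a constant $C$ such that $\|a(\theta)-a(z)\|^2\le C\,D_f(z,\theta)$ for all $\theta,z\in\mathcal K$.

Condition (C2) holds for constant weights. It also holds when the weights are Lipschitz functions of predicted data $A\theta$, and $f$ is a strongly convex function of $A\theta$ plus a convex term. Together with (R2), it makes $a$ Lipschitz.

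These five conditions are in force through the end of Section 4. We may take $\alpha\le1/2$, and we write $B(\theta)=\nabla^{20}\psi(\theta;\theta)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the generator, $\theta^0$ and the fixed exponents, but never on iteration indices or on the scale parameters introduced below.

### 3.3 More Preliminaries

When discussing step $i$, we write $\theta=\theta^i$, $\theta'=\theta^{i+1}$, and

$$\Delta=\theta'-\theta,\quad d_i=d(\theta,\theta'),\quad q_j=1-\theta_j/\theta'_j,\quad\sigma_j=-\log(1-q_j)-q_j\ge0.$$

A direct calculation, familiar from the analysis of entropy-like proximal methods [3, 13], gives

$$q_j(z_j-\theta'_j)=\kappa(z_j,\theta_j)-\kappa(z_j,\theta'_j)-z_j\sigma_j. \tag{3.2}$$

**Lemma 3.2 (Single steps)**

*(a) One has $-C\le q_j<1$, $\ \sigma_j\ge cq_j^2$, and $d_i^2\le\sum_j\theta'_jq_j^2\le Cd_i^2$.*

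*(b) For every $z\in\mathcal K$,*

$$\begin{aligned}&\Phi(\theta')-\Phi(z)+D_f(z,\theta)-D_f(\theta',\theta)\\&\qquad\le\sum_ja_j(\theta)q_j(z_j-\theta'_j)+\langle B(\theta)\Delta,z-\theta'\rangle+Cd_i^{1+\alpha}\|z-\theta'\|.\end{aligned}\tag{3.3}$$

*(c) $\sum_id_i^2<\infty$.*

*Proof.* The optimality condition for (2.3) is

$$\rho(\theta')-\rho(z)\le\sum_ja_j(\theta)q_j(z_j-\theta'_j)+\langle\nabla^{10}\psi(\theta';\theta),z-\theta'\rangle\qquad\forall z\in\Theta. \tag{3.4}$$

(a) Take $z=\theta^0$. Since $q_j\theta'_j=\Delta_j$ is bounded, we get $\sum_ja_j(\theta)\theta^0_jq_j\ge-C$. Every $q_j$ is less than 1, so every $q_j$ is bounded below. This gives $\sigma_j\ge cq_j^2$. The last assertion follows from

$$\theta'_jq_j^2=\Big(\sqrt{\theta'_j}-\sqrt{\theta_j}\Big)^2\Big(1+\sqrt{1-q_j}\Big)^2.$$

(b) By (C1), $\nabla^{10}\psi(\theta';\theta)=\nabla f(\theta)+B(\theta)\Delta+O(d_i^{1+\alpha})$. Insert this into (3.4), together with

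$$\langle\nabla f(\theta),\theta'-z\rangle=f(\theta')-f(z)+D_f(z,\theta)-D_f(\theta',\theta).$$

(c) Take $z=\theta$ in (3.4). The convexity of $\psi(\cdot;\theta)$ and the identity $q_j\Delta_j-\kappa(\theta_j,\theta'_j)=\theta_j\sigma_j$ give

$$\Phi(\theta)-\Phi(\theta')\ge\phi(\theta;\theta)-\phi(\theta';\theta)\ge c\sum_j\theta_j\sigma_j. \tag{3.5}$$

The same choice of $z$ gives $\rho(\theta')-\rho(\theta)+\langle\nabla f(\theta),\Delta\rangle\le-cd_i^2$. Therefore

$$\Phi(\theta+t\Delta)\le\Phi(\theta)-ct\,d_i^2+Ct^2\|\Delta\|^2\qquad(0\le t\le1). \tag{3.6}$$

We first show that $d_i\to0$. Otherwise, choose a subsequence on which $d_i$ is bounded away from zero and $\theta^{i+k}$ converges to some $\theta^{(k)}$ for every $k\ge0$. All these limits have cost $\Phi_\infty=\lim\Phi(\theta^i)$. By (3.5), the value of $q_j$ at step $i+k$ tends to zero whenever $\theta^{(k)}_j>0$. Thus $\theta^{(k+1)}$ agrees with $\theta^{(k)}$ on the support of the latter. Since the supports are nested, $\theta^{(k+1)}=\theta^{(k)}$ for some $k\ge1$.

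Passing to the limit in (3.3) at step $i+k$ shows that $\Phi(z)\ge\Phi_\infty$ for every $z\in\mathcal K$ supported within the support of $\theta^{(k)}$. This includes the segment from $\theta^{(0)}$ to $\theta^{(1)}$. But (3.6), with $t$ small, gives a point of that segment with cost below $\Phi_\infty$. Hence $d_i\to0$.

If $\theta'_j\le4\theta_j$, then $\Delta_j^2\le C\theta_j\sigma_j$. Otherwise $\theta'_j\le4d_i^2$, so that $\Delta_j^2\le16d_i^4$. Thus (3.5) and (3.6), with $t=1$, yield

$$d_i^2\le C\big(\Phi(\theta)-\Phi(\theta')\big)+Cd_i^4.$$

For large $i$ the last term can be absorbed, and the remaining terms telescope. □

Fix $\nu\in(1,1+\alpha)$. For an interval $I$ of indices, let $V(I)$ be the $\nu$-variation of $\{\sqrt{\theta^i}\}_{i\in I}$. Define

$$E(z,\theta)=\sum_ja_j(z)\kappa(z_j,\theta_j)+\tfrac12\langle B(z)(z-\theta),z-\theta\rangle .$$

On $\mathcal K\times\mathcal K$, one has $c\,\mathrm{KL}\le E\le C\,\mathrm{KL}$.

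**Lemma 3.3 (Approximate monotonicity)** *There is a $W_0>0$ with the following property. Suppose that $V([t,s])\le W\le W_0$, and that $z\in\mathcal K$ satisfies $\Phi(z)\le\Phi(\theta^s)$.*

*(a) If $d(z,\theta^t)\le W$, then*

$$E(z,\theta^s)+\tfrac12\sum_{i=t}^{s-1}D_f(z,\theta^i)\le E(z,\theta^t)+CW^{2+\alpha}.$$

*(b) With no restriction on $d(z,\theta^t)$,*

$$\mathrm{KL}(z,\theta^s)+\sum_{i=t}^{s-1}\big(\Phi(\theta^{i+1})-\Phi(z)\big)\le C\big(1+\mathrm{KL}(z,\theta^t)+\mathrm{KL}(\theta^s,\theta^t)\big).$$

*Proof.* (a) All the points involved are within $2W$ of one another in the metric $d$. By (3.2) and (3.3),

$$E(z,\theta')-E(z,\theta)+D_f(z,\theta)\le S_1+S_2+S_3+CWd_i^{1+\alpha}, \tag{3.7}$$

where

$$\begin{aligned}S_1&=D_f(\theta',\theta)-\sum_ja_j(z)z_j\sigma_j-\tfrac12\langle B(z)\Delta,\Delta\rangle,\\S_2&=\sum_j\big(a_j(\theta)-a_j(z)\big)q_j(z_j-\theta'_j),\\S_3&=\langle(B(\theta)-B(z))\Delta,z-\theta'\rangle .\end{aligned}$$

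Let $J=\{j:\theta_j\ge W\}$. For $j\in J$, the ratios $z_j/\theta_j$ and $\theta'_j/\theta_j$ are $1+O(\sqrt W)$. Hence both $z_j\sigma_j$ and $\kappa(\theta_j,\theta'_j)$ equal $\tfrac12\theta'_jq_j^2\,(1+O(\sqrt W))$. For $j\notin J$, we have $|\Delta_j|\le C\sqrt W d_i$.

Let $\hat\theta$ agree with $\theta'$ on $J$ and with $\theta$ elsewhere. It lies in $\mathcal N$ if $W_0$ is small. By (2.2) and (C1),

$$D_f(\hat\theta,\theta)\le\sum_{j\in J}a_j(\theta)\kappa(\theta_j,\theta'_j)+\tfrac12\langle B(z)(\hat\theta-\theta),\hat\theta-\theta\rangle+CW^\alpha d_i^2 .$$

Replacing $\hat\theta$ by $\theta'$ changes either side by at most $C\sqrt Wd_i^2$. Since $a$ is Lipschitz and $\alpha\le1/2$, we obtain

$$S_1\le-\sum_{j\notin J}a_j(z)z_j\sigma_j+CW^\alpha d_i^2.$$

Next, $(z_j-\theta'_j)^2\le8W^2(z_j+\theta'_j)$. By (C2) and Lemma 3.2(a),

$$\begin{aligned}S_2&\le\tfrac12D_f(z,\theta)+C\sum_jq_j^2(z_j-\theta'_j)^2\\&\le\tfrac12D_f(z,\theta)+CW^2d_i^2+CW^2\sum_{j\notin J}z_j\sigma_j .\end{aligned}$$

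For small $W_0$, therefore, $S_1+S_2\le\tfrac12D_f(z,\theta)+CW^\alpha d_i^2$.

Finally, $S_3=\langle F_i,\Delta\rangle+O(W^\alpha d_i^2)$, where $F_i=(B(\theta^i)-B(z))(z-\theta^i)$. These vectors satisfy

$$\|F_i\|\le CW^{1+\alpha},\qquad\|F_i-F_k\|\le CW\|\theta^i-\theta^k\|^\alpha.$$

Young's inequality with $\nu'=\nu/\alpha$ bounds $\sum_i\langle F_i,\theta^{i+1}-\theta^i\rangle$ by $CW^{2+\alpha}$. Now sum (3.7), using $\sum d_i^2\le W^2$ and $\sum d_i^{1+\alpha}\le W^{1+\alpha}$.

(b) Put $w=\theta^s$. Part (a) gives $\sum_iD_f(w,\theta^i)\le C(1+\mathrm{KL}(w,\theta^t))$. In (3.3), replace $a(\theta)$ by $a(w)$. By (C2) and Lemma 3.2(a), the error is at most

$$C\,D_f(w,\theta)^{1/2}\Big(\sum_jz_j\sigma_j+d_i^2\Big)^{1/2}\le\sum_ja_j(w)z_j\sigma_j+d_i^2+CD_f(w,\theta).$$

After (3.2) is applied, the terms in $\sigma_j$ cancel and the terms in $\kappa$ telescope. The terms involving $B$ sum to at most $C$, by (3.1) with $F_i=B(\theta^i)(z-\theta^i)$. Since $D_f(\theta',\theta)\le Cd_i^2$, the remaining errors also sum to at most $C$. □

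## 4 Convergence to Non-Isolated Minimizers

Lemma 3.3 derives approximate monotonicity from a bound on the variation. We now derive a bound on the variation from approximate monotonicity, and close the argument by induction. Fix a finite horizon $T$ and put

$$\Gamma=\max\Big\{e^e,\ \max_{0\le t\le u\le T}\mathrm{KL}(\theta^u,\theta^t)\Big\}.$$

All constants below are independent of $T$. The estimates will depend on $\Gamma$ so weakly that they force $\Gamma$ to be bounded.

**Lemma 4.1 (Coloring the iterates)** *For every sufficiently small $H>0$, the indices $0,\dots,T$ can be colored with at most*

$$N(H)=C\big(\log(1/H)+\log\log\Gamma\big)^p$$

*colors so that, for each color and each coordinate $j$, one of the following holds.*

*(i) Any two values $\theta^i_j$ of that color have ratio at most $1+\eta$.*

*(ii) All these values are at most $H^{10}$, and $\kappa(\theta^u_j,\theta^t_j)\le H^5$ whenever $t\le u$ have that color.*

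*Proof.* We label each coordinate separately, and take the color to be the vector of labels. Values above $H^{10}$ are divided into $O(\log(1/H))$ intervals of ratio $1+\eta$.

For smaller values, put $Z_0=H^{-10}$ and $Z_{k+1}=\exp\sqrt{Z_k}$, so that $Z_{k+1}\ge Z_k^4$. Say that $x$ has level $k$ if $Z_k\le1/x<Z_{k+1}$. Label it by its level modulo $D=3+\lceil\log\log\Gamma\rceil$.

Suppose that an earlier value $x$ and a later value $s$ have the same such label. If $s\le x$, then $\kappa(s,x)\le x\le H^{10}$. If $s>x$ and both have level $k$, then

$$\kappa(s,x)\le s\log(1/x)\le Z_k^{-1/2}\le H^5.$$

Otherwise $s$ has some level $k$, and $x$ has level at least $k+D$. Since $4^{D-2}\ge4\log\Gamma$,

$$\kappa(s,x)\ge\frac{\log Z_{k+D}}{Z_{k+1}}-1\ge Z_{k+1}^{\,4^{D-2}/2-1}-1\ge Z_{k+1}^{\log\Gamma}-1>\Gamma .$$

The definition of $\Gamma$ excludes this case. □

Fix $\beta>0$ so small that

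$$(2+\alpha)(1-\beta)>2+2\beta,\qquad\gamma:=\nu(1-\beta)>1. \tag{4.1}$$

The *diameter* of an interval of indices means the $d$-diameter of its iterates.

**Proposition 4.2 (Local variation bound)** *There are constants $c_0,C_0>0$ such that, with $\delta=c_0(\log\log\Gamma)^{-C_0}$, every interval $I\subset[0,T]$ of diameter $H\le\delta$ satisfies $V(I)\le H^{1-\beta}$.*

*Proof.* We use induction on the number of steps in $I$. The claim is trivial if $I$ has at most one step or if $H=0$. Otherwise, splitting $I$ into two shorter intervals gives $V(I)\le2H^{1-\beta}$.

Put $h=H^{1+\beta}$. By Lemma 3.3(a) and (4.1),

$$E(\theta^u,\theta^s)\le E(\theta^u,\theta^t)+o(h^2)\qquad(t\le s\le u\text{ in }I). \tag{4.2}$$

Here $o(\cdot)$ refers to $H\to0$, uniformly in $I$ and $T$.

Let $i_0$ be the first index of $I$. Given $i_k$, let $i_{k+1}$ be the first later index in $I$ whose iterate is more than $h$ from $\theta^{i_k}$ in the metric $d$. This produces $i_0,\dots,i_n$, with $n\ge1$ because $2h<H$. Write $x_k=\theta^{i_k}$ and $\lambda_k=d(x_k,x_{k+1})>h$. For $l>k$, the triangle inequality and (4.2) give $\lambda_k^2\le CE(x_l,x_k)+o(h^2)$. Hence

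$$\lambda_k^2\le CE(x_l,x_k)\qquad(l>k). \tag{4.3}$$

Consider the points $x_k$ of one color in Lemma 4.1. Let $w$ be one of them, and let $J$ be the set of coordinates satisfying (i). For positive $x\in\mathbb R^J$, define

$$g(x)=\sum_{j\in J}a_j(w)x_j\log x_j+\tfrac12\langle B(w)_{JJ}\,x,x\rangle,\qquad M=\nabla^2g(w_J).$$

On the convex hull of these points, restricted to $J$, the Hessian of $g$ lies between $(1+\eta)^{-1}M$ and $(1+\eta)M$. We omit the restriction to $J$ when writing $g$ or the norm $\|\cdot\|_M$. In this norm, the points have diameter at most $CH$.

For $k<l$ of this color, (C1), the Lipschitz continuity of $a$, and property (ii) give

$$E(x_l,x_k)=D_g(x_l,x_k)+O(H^{2+\alpha}).$$

The error is $o(h^2)$. Thus (4.3) implies

$$h<\lambda_k\le C\|x_l-x_k\|_M. \tag{4.4}$$

For $k<l<m$ of this color, (4.2) and (4.4) now yield

$$\begin{aligned}\langle\nabla g(x_l)-\nabla g(x_k),\,x_m-x_k\rangle&=D_g(x_m,x_k)-D_g(x_m,x_l)+D_g(x_k,x_l)\\&\ge ch^2-o(h^2)\ge0 .\end{aligned}$$

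The bounds on the Hessian turn this into

$$\langle x_l-x_k,x_m-x_k\rangle_M\ge-\eta\|x_l-x_k\|_M\|x_m-x_k\|_M.$$

By Lemma 3.1 and (4.4), the $\lambda_k$ of this color sum to at most $CH$. This includes the last one, which is at most $H$. Summing over the colors,

$$\sum_k\lambda_k\le CN(H)H,\qquad n\le CN(H)H/h. \tag{4.5}$$

Divide $I$ into the $n+1$ pieces beginning at the indices $i_k$. On piece $k$, write $\sqrt{\theta^i}=\sqrt{x_k}+r_i$. The piecewise constant term has $\nu$-variation at most $\sum_k\lambda_k$. Each piece has fewer steps than $I$ and diameter at most $2h$, so the induction hypothesis applies to it. Any partition has at most $n$ increments joining different pieces, and $\|r_i\|\le h$. Consequently,

$$\operatorname{var}_\nu(r)^\nu\le(n+1)(2h)^\gamma+n(2h)^\nu\le CN(H)H^{\gamma+\beta(\gamma-1)}.$$

It follows that

$$V(I)\le H^{1-\beta}\Big[CN(H)H^\beta+\big(CN(H)H^{\beta(\gamma-1)}\big)^{1/\nu}\Big].$$

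If $C_0$ is large and $c_0$ is small, the bracket is at most 1 for all $H\le\delta$. □

**Theorem 4.3 (Convergence of EM-type MM sequences)** *Let $\{\theta^i\}$ be generated by (2.3) from a positive initial point, with a generator of EM type. Suppose that* (R1)–(R3), (C1) *and* (C2) *hold. Then*

*(a) $\{\theta^i\}$ converges to a minimizer of the convex problem (1.1);*

*(b) $\{\sqrt{\theta^i}\}$ has finite $\nu$-variation for every $\nu>1$;*

*(c) $\sum_i\big(\Phi(\theta^i)-\min_\Theta\Phi\big)<\infty$, and hence $\Phi(\theta^i)-\min_\Theta\Phi=o(1/i)$.*

*Proof.* Fix $T$ and take $\delta$ from Proposition 4.2, decreasing $c_0$ as needed. Put $t_0=0$. Let $t_{k+1}\le T$ be the first index after $t_k$ with $d(\theta^{t_{k+1}},\theta^{t_k})>\delta/4$. Suppose that this produces $n$ complete windows $[t_k,t_{k+1}]$. We bound $n$ in terms of $\Gamma$, and then $\Gamma$ in terms of $n$.

By Lemma 3.2(c), at most $C\delta^{-2}$ windows end with a step longer than $\delta/4$. Call the others *ordinary*. An ordinary window has diameter at most $\delta$, and so has variation at most $\delta^{1-\beta}$.

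Apply Lemma 4.1 with $H=\delta$. Subdivide each color into $O(\delta^{-p})$ cells of $d$-diameter at most $c_1\delta$, where $c_1$ is a small constant. Suppose that an ordinary window starts at $t_k$, and that a later starting point $z=\theta^{t_l}$ lies in the same cell. Then $E(z,\theta^{t_k})\le Cc_1^2\delta^2+C\delta^5$. Lemma 3.3(a) gives

$$d(z,\theta^{t_{k+1}})^2\le Cc_1^2\delta^2+o(\delta^2).$$

For small $c_1$ and $c_0$, this contradicts $d(\theta^{t_{k+1}},\theta^{t_k})>\delta/4$. Each cell therefore contains the start of at most one ordinary window, and

$$n\le C\delta^{-2}+CN(\delta)\delta^{-p}\le C(\log\log\Gamma)^{C}. \tag{4.6}$$

For the converse bound, put

$$\Gamma_k=1+\max\{\mathrm{KL}(\theta^u,\theta^t):t\le t_k,\ t\le u\le T\}.$$

Since $\theta^0$ is positive, $\Gamma_0\le C$. Suppose that $t_k\le s<t_{k+1}$, or that $k=n$ and $t_n\le s\le T$. Proposition 4.2 and Lemma 3.3(b) give $\mathrm{KL}(\theta^u,\theta^s)\le C\Gamma_k$ for $s\le u\le T$. One further step increases $\mathrm{KL}(z,\cdot)$ by at most $C$, because $\theta_j/\theta'_j\le C$. Thus $\Gamma_{k+1}\le C\Gamma_k$, and $\Gamma\le C^{n+1}$. Together with (4.6), this gives

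$$\log\Gamma\le C(\log\log\Gamma)^C.$$

Hence $\Gamma$ is bounded independently of $T$. So are $n$ and, by subadditivity, $V([0,T])$. Since $\nu\in(1,1+\alpha)$ was arbitrary, (b) follows. A sequence of finite $\nu$-variation is Cauchy, so $\{\theta^i\}$ converges.

Finally, let $z\in\mathcal K$ be a minimizer. Apply Lemma 3.3(b) successively on the boundedly many windows, treating their last steps as above. This bounds $\sum_{i\le T}(\Phi(\theta^i)-\Phi(z))$ independently of $T$. The summands are non-increasing, which proves (c). The continuity of $\Phi$ on $\mathcal K$ then gives (a). □

## 5 Non-Convergence with Continuous Weights

We now show that (C2) cannot be replaced by continuity. In this section, $\Theta=[0,4]^5$ and $\theta=(x,y)$, with $x\in\mathbb R^3$ and $y\in\mathbb R^2$. Logarithms and exponentials of vectors, and the product $\circ$, are componentwise.

The $x$-coordinates will wind around a segment and drift back and forth along it. The $y$-coordinates will be extremely small. Their growth switches off old terms of the cost, which allows the winding to continue.

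A *stage* is a path

$$\log\theta(t)=\log\theta(0)-t\,b\circ\nabla\ell,\qquad0\le t\le\tau,$$

where $\tau>0$, the vector $b$ is positive, and $\ell$ is an affine function whose gradient has no zero component. Along it, any affine function $\tilde\ell$ satisfies

$$\frac{d\tilde\ell}{dt}=-\sum_jb_j\,\partial_j\ell\;\partial_j\tilde\ell\;\theta_j. \tag{5.1}$$

In particular, $\ell$ strictly decreases. A *route* is an infinite concatenation of stages $(\ell_k,b^k)$ in the interior of $\Theta$ with two properties.

**(P1)** The function $\ell_k$ vanishes at the end of stage $k$.

**(P2)** It is negative at all later times, and has a negative derivative at the start of stage $k+1$.

Fix a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and has a positive derivative on $(0,\infty)$.

**Lemma 5.1 (Following a route)** *Given a route and tolerances $e_k>0$, there are a convex $C^\infty$ function $\Phi=\sum_k\epsilon_k\chi(\ell_k)$ and a sequence*

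$$\log\theta^{i+1}=\log\theta^i-w^i\circ\nabla\Phi(\theta^i) \tag{5.2}$$

*that follows all the stages in order. While it follows stage $k$, its distance from that stage, its step lengths and $\|w^i-b^k\|$ are at most $e_k$. It also comes within $e_k$ of the end of that stage. The $\epsilon_k>0$ can be taken below any prescribed positive numbers.*

*Proof.* We work in logarithmic coordinates. Let $Q_k$ be the end of stage $k$, and let $P_k$ be the point of that stage at a small distance $\delta_k$ from $Q_k$. We take $\delta_k$ less than half the length of the stage. Constants in this proof may depend on $k$, but not on the $\delta$'s.

After choosing the $\delta_k$, choose $\epsilon_1,\epsilon_2,\dots$ successively, so small that the following hold.

- The series converges in $C^\infty$ on compact sets.
- On $\Theta$, the gradient of $\sum_{l\ge k}\epsilon_l\chi(\ell_l)$ is small enough to make the steps below shorter than $\delta_k$.
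- On $\Theta$, the gradient of $\sum_{l\ge k+2}\epsilon_l\chi(\ell_l)$ has norm at most $\delta_k\epsilon_{k+1}\chi'(\ell_{k+1}(P_{k+1}))$.

Suppose that the sequence has come within $2\delta_k$ of $Q_k$. Near this point the terms before the $k$th vanish, and

$$\nabla\Phi=\pi_k\nabla\ell_k+\pi_{k+1}\big(\nabla\ell_{k+1}+O(\delta_k)\big),\qquad\pi_l=\epsilon_l\chi'(\ell_l)\ge0,$$

with $\pi_{k+1}$ bounded away from zero. Use $w^i=b^{k+1}$ until $\ell_k\le0$. By (5.1) and (P2), each step reduces $\ell_k$ by at least $c(\pi_k+\pi_{k+1})$ and has length at most $C(\pi_k+\pi_{k+1})$. This phase therefore ends after finitely many steps, within $O(\delta_k)$ of $Q_k$.

Next, consider the straight segment from the current point to $P_{k+1}$. Its position and direction differ from those of stage $k+1$ by $O(\delta_k)$. If $\delta_k$ is small, (P2) shows that $\ell_1,\dots,\ell_k$ are non-positive along it. Also, $\ell_{k+1}$ decreases along it to a positive value. On this segment, therefore,

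$$\nabla\Phi=\pi_{k+1}\big(\nabla\ell_{k+1}+O(\delta_k)\big).$$

No component of $\nabla\ell_{k+1}$ vanishes, so some $w^i=b^{k+1}+O(\delta_k)$ directs each step exactly along the segment. Finitely many steps bring us within $\delta_{k+1}$ of $P_{k+1}$, and the induction continues. The first stage needs only the straight phase. □

Let $\mathcal E=\{n\in\mathbb R^3:n_1+n_2+n_3=0\}$ and $\mathbf 1=(1,1,1)$. An *arc* is a path $\log x(t)=\log x(0)-t\,b\circ n$ with $b$ positive, where $n\in\mathcal E$ has no zero component and $\langle n,x\rangle>0$ at the endpoint.

**Lemma 5.2 (Drifting along the diagonal)** *Let $\xi\in\mathcal E\setminus\{0\}$, $u,u'\in\mathbb R$ and $\varepsilon>0$. For all sufficiently small $r>0$, there is a finite chain of arcs, with $\|b-\mathbf 1\|\le\varepsilon$, along which $\log x$*

- *starts at $u\mathbf 1+r\xi$,*
- *stays within $O(r)$ of the segment $[u\mathbf 1,u'\mathbf 1]$, and*
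- *ends at $u''\mathbf 1+\xi'$, where $u''=u'+O(r)$ and $\xi'\in\mathcal E$ has no zero component.*

*Proof.* First replace the endpoint condition by its linearization $\langle n,\log x\rangle>0$. With $b=\mathbf 1$, we can then move from any point of $\mathcal E$ to any non-zero point of $\mathcal E$ of smaller norm. To see this, join the points by a smooth curve along which the norm has a negative derivative. Inscribe a fine polygon, and perturb its interior vertices so that no edge has a zero component.

Now take $n=(1,2,-3)$ and $\zeta=(5,-4,-1)$, which are orthogonal. For small $s>0$, define $b$ by

$$-b\circ n=-n+s(\zeta\pm\mathbf 1).$$

Start at $\xi_0=\zeta+s'n$, where $0<s'\ll s$. A short arc in this direction satisfies the linearized condition and increases the norm of the $\mathcal E$-component. It also changes the mean of the coordinates, with the chosen sign. By the first paragraph, we can then restore the $\mathcal E$-component to $\xi_0$. This gives a cycle from $\xi_0$ to $\xi_0\pm s''\mathbf 1$, with $s''>0$.

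Rescale the cycle so that $\|\xi_0\|<\|\xi\|$, and connect $\xi$ to $\xi_0$. Multiply these finitely many arcs by $r$. The expansion

$$\langle n,\exp(v\mathbf 1+r\omega)\rangle=e^vr\big(\langle n,\omega\rangle+O(r)\big)$$

shows that, for small $r$, all their translates along $\mathbf 1$ are arcs in the original sense. Repeat the cycle until the mean is within $O(r)$ of $u'$. □

**Theorem 5.3 (Continuous weights do not suffice)** *For every $\varepsilon\in(0,1/2)$, there are a convex $C^\infty$ function $\Phi$ on $\mathbb R^5$ and continuous weights $a:\Theta\to[1-\varepsilon,1+\varepsilon]^5$ such that*

$$\phi(\theta;\bar\theta)=\Phi(\bar\theta)+\langle\nabla\Phi(\bar\theta),\theta-\bar\theta\rangle+\sum_ja_j(\bar\theta)\kappa(\bar\theta_j,\theta_j) \tag{5.3}$$

*is a generator of EM type satisfying* (R1)–(R3) *and* (C1). *For some positive initial point, the set of limit points of its MM sequence is the segment of minimizers*

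$$S=\{(t,t,t,0,0):1\le t\le e\}.$$

*Proof.* Choose small numbers $\varepsilon_m\searrow0$. We construct a route in rounds $m=1,2,\dots$, specifying all of its $x$-coordinates first.

*The $x$-path.* Round $m$ begins with the radial motion

$$\log x=u_m\mathbf 1+(1-t)\xi_m,\qquad0\le t\le t_4<1,$$

where $\xi_m\in\mathcal E$ has no zero component. Initially, $u_1=0$ and $\xi_1$ is small. Along this motion $\langle\xi_m,x\rangle$ is decreasing, and it would vanish at $t=1$. Thus times $0<t_1<t_2<t_3<t_4$ divide the motion into four arcs $I^1_m,\dots,I^4_m$, with $n=\xi_m$ and $b=\mathbf 1$. The round ends with a chain from Lemma 5.2, with $r=1-t_4$, tolerance $\varepsilon_m$, and $u'$ alternately 1 and 0. We omit $I^1_1$.

Call $I^2_m$ and $I^3_m$ the $m$th *descent*. Call $I^4_m$, the following chain, and $I^1_{m+1}$ the $m$th *ascent*. To each arc of an ascent, attach the positive number $c=\frac12\langle n,x\rangle$, evaluated at its endpoint. Let $c^*_m$ be the corresponding number for $I^3_m$. We require that

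- **(G1)** from the end of $I^2_{m+1}$ onward, $\langle n,x\rangle<c$ for every arc of the $m$th ascent;
- **(G2)** from the end of $I^4_m$ onward, $\langle\xi_m,x\rangle<c^*_m$.

Each condition only asks that the subsequent path stay close enough to the diagonal. Both can be met by choosing $t_2$, and later $t_4$, close to 1 in each round. We also make the distance to the diagonal tend to zero.

Every stage will have $\ell=\langle n,x\rangle+\langle v,y\rangle-c$, where $n$ belongs to the underlying arc.

*Descents.* Suppose that $y=(Y,Y)$ at the start of the $m$th descent. On $I^2_m$, take $v=(-1,-1)$ with unit $y$-weights. Put

$$\mu=1+\varepsilon_m,\qquad\zeta=\frac{\log\mu}{\mu^2+\mu},\qquad\lambda=e^{-\zeta\mu\varepsilon_m/4}.$$

Divide $I^3_m$ into $N$ pairs of stages. Both stages of pair $i=0,\dots,N-1$ have duration $\tau_i=\tau_0\lambda^i$, and we put $K_i=\zeta/\tau_i$. The first has $v=K_i(1,-\mu)$ and $y$-weights $(\mu^2,1)$. The second has $v=K_i(-\mu,1)$ and $y$-weights $(1,\mu^2)$. In each stage, $c$ is determined by (P1).

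A pair multiplies both coordinates of $y$ by $\lambda^4$ and keeps $y_1/y_2$ in $[1/\mu,\mu]$. Ascents will have $y_1=y_2$, and $\varepsilon_m$ decreases. Hence every $v$ used in this descent satisfies $\langle v,y\rangle\le0$ from then on.

We have $K_i\le C_m\lambda^{-i}$, with $C_m$ independent of $N$. During pair $i$, we have $\|y\|\le CY\lambda^{4i}$. Throughout the descent, therefore, the $y$-contribution to the derivative (5.1) of each of its earlier functions is $O(Y)$, uniformly in $N$. The term $\langle v,y\rangle$ of the current stage is also $O(Y)$. The $x$-contribution to (5.1) is $-\sum_j\xi_{m,j}^2x_j$, which is bounded away from zero.

Consequently, there is a threshold $Y_m>0$, independent of $N$, with the following property. If $Y\le Y_m$, then each function $\ell$ of the descent has a negative derivative for the rest of the descent, and has $c\ge c^*_m$. We take the $Y_m$ small and tending to zero, and begin the route with $Y=Y_1$.

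On $I^4_m$, both coordinates of $y$ will grow at the same rate, so each such $\ell$ continues to have a negative derivative. Afterward it is negative by (G2). This verifies (P2) for descents.

*Ascents.* On an arc of duration $\tau$, entered with $y=(Y,Y)$, use the attached number $c$, unit $y$-weights, and $v=-K(1,1)$. Choose $K>0$ to solve

$$2KYe^{K\tau}=c,$$

which is (P1). As $Y\to0$, we have $K\to\infty$, while the exit value $c/(2K)$ tends to zero. An ascent has finitely many arcs. By taking $N$ large in the preceding descent, we can thus make all its numbers $K$ as large as we wish, and its final value at most $Y_{m+1}$.

If stage $l$ follows stage $k$ in the same ascent, (5.1) gives

$$\frac{d\ell_k}{dt}\le C_m-c_kK_l .$$

We make these derivatives so negative that each $\ell_k$, other than the last, stays negative through the end of $I^2_{m+1}$. This is possible because, on that arc, its $x$-part is bounded and its $y$-part decreases. The last function has $n=\xi_{m+1}$, so both of its parts decrease on $I^2_{m+1}$. After that arc, (G1) keeps all these functions negative. This verifies (P2) for ascents.

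*The algorithm.* We have constructed a route with $b^k\to(1,\dots,1)$ whose limit set is $S$. Apply Lemma 5.1 with small tolerances tending to zero. The resulting sequence also has limit set $S$. On $S$, every $\ell_k$ is negative, so $\Phi$ takes its minimum value 0 there.

Put $G=\nabla\Phi(\theta^i)$ and $a^i_j=G_j/(e^{w^i_jG_j}-1)$, interpreted as $1/w^i_j$ if $G_j=0$. Then (5.2) becomes

$$\theta^{i+1}_j=\frac{\theta^i_j}{1+G_j/a^i_j},$$

which is the minimizer of (5.3) with weights $a^i$. If the $\varepsilon_m$, the tolerances and the $\epsilon_k$ are small, then $a^i_j\in[1-\varepsilon,1+\varepsilon]$ and $a^i_j\to1$. We also make the Hessian of $\Phi$ small on $\Omega=[0,5)^5$. Since $\kappa(s,t)\ge(s-t)^2/10$ for $s,t\in[0,5]$, this gives (2.2), with $f=\Phi$ and $\rho=0$.

The costs strictly decrease, so the iterates are distinct. Setting $a(\theta^i)=a^i$, and $a_j=1$ on $S$, defines a continuous function on a closed set. Tietze's theorem extends it to $\Theta$ with the same bounds. Conditions (R1)–(R3) and (C1) are immediate. □

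**Remark 5.4** If the weights in (5.3) are replaced by 1, Theorem 4.3 gives convergence from every positive initial point. The Hessians of the two generators agree within a factor $1\pm\varepsilon$. No criterion that is stable under such changes of curvature can therefore include the convergent algorithm and exclude the non-convergent one.

## 6 Application to Penalized Likelihood Reconstruction in PET

The negative loglikelihood in positron emission tomography (PET), for binned or list-mode data, has the form

$$L(\theta)=\langle s,\theta\rangle-\sum_lm_l\log\big([A\theta]_l+r_l\big).$$

Here $s_j>0$, $m_l>0$ and $r_l\ge0$, and the non-negative matrix $A$ has no zero row or column. Detectors with no counts contribute only to the linear term. Define

$$a_j(\bar\theta)=\sum_l\frac{m_lA_{lj}}{[A\bar\theta]_l+r_l}.$$

**Corollary 6.1 (Penalized EM algorithms)** *Let $\Theta\subset\mathbb R^p_+$ be closed and convex. Let $U$ be convex with a locally Lipschitz gradient on $\mathbb R^p$, and let $\rho$ be convex and continuous on $\Theta$. Assume that both are bounded below on $\Theta$. Let $\hat U(\cdot;\bar\theta)$ be a convex tangent majorant of $U$ on $\mathbb R^p$ whose Hessian is locally Hölder continuous in $(\theta,\bar\theta)$. Then, from any positive feasible point, the iteration*

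$$\theta^{i+1}=\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_j\big(s_j\theta_j-a_j(\theta^i)\,\theta^i_j\log\theta_j\big)+\hat U(\theta;\theta^i)+\rho(\theta)\Big\}$$

*converges to a minimizer of $L+U+\rho$ over $\Theta$. The cost error is $o(1/i)$.*

*Proof.* The usual EM majorant of $L$ can be written as

$$L(\bar\theta)+\langle\nabla L(\bar\theta),\theta-\bar\theta\rangle+\sum_ja_j(\bar\theta)\kappa(\bar\theta_j,\theta_j).$$

The generator is therefore of EM type, with $f=L+U$, and it satisfies (C1). Since $L$ is coercive and lower semicontinuous, (R1) holds. On $\mathcal K$, the quantities $[A\theta]_l+r_l$ are bounded above and away from zero. This gives (R2), (R3), and

$$\|a(\theta)-a(z)\|^2\le C\|A(\theta-z)\|^2\le CD_L(z,\theta)\le CD_f(z,\theta).$$

Thus (C2) holds, and Theorem 4.3 applies. □

The case $U=\rho=0$ recovers the known convergence of the algorithms in [6, 16]. For a penalty $U=\sum w_{jk}v(\theta_j-\theta_k)$ with $w_{jk}\ge0$ and $v$ convex, De Pierro [10] uses

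$$v(\theta_j-\theta_k)\le\tfrac12v(2\theta_j-\bar\theta_j-\bar\theta_k)+\tfrac12v(\bar\theta_j+\bar\theta_k-2\theta_k).$$

This majorant qualifies whenever $v''$ is locally Hölder continuous. For a general convex $U$ with a locally Hölder continuous Hessian, so does the analogous majorant

$$\hat U(\theta;\bar\theta)=\frac1p\sum_jU\big(\bar\theta+p(\theta_j-\bar\theta_j)\mathbf e_j\big),$$

where $\mathbf e_j$ is the $j$th coordinate vector.

The corollary also covers the quadratic majorant of the Huber potential, whose curvature $v'(t)/t$ is Lipschitz. Non-smooth penalties can be included in $\rho$ when the M-step treats them exactly. Simplex constraints, as in [14, Section 6.1], can be included in $\Theta$.

**Remark 6.2** For De Pierro's majorant, $B(\theta)$ is diagonal, and $B_{jj}$ generally depends on the neighbors of pixel $j$. The $j$th entry of a diagonal Hessian can depend only on $\theta_j$. Thus $B$ is generally not the Hessian of a fixed function. This is the source of the term $S_3$ in (3.7), which prevents the usual telescoping proof.

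## 7 Conclusion

Under the regularity conditions of Section 3.2, EM-type MM algorithms converge on convex problems whenever the regular part has a Hölder continuous Hessian and the weights satisfy (C2). The minimizers may form a continuum and may lie on the singular boundary. For this class, the result answers both questions of [14] recalled in the introduction. Theorem 5.3 shows that the way the weights vary matters, since continuity and arbitrarily tight relative curvature bounds do not ensure convergence.

Several questions remain. We have not determined whether Lipschitz continuity of the weights can replace (C2), or whether Theorem 4.3(b) holds with $\nu=1$. Block alternation introduces non-symmetric first order terms into Lemma 3.3, and would require an additional argument.
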